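\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Os}{O^*}

\begin{document}

\title{Polynomial-Sample Topology Verification in Passive Natural Gas Networks with Controlled Injections and the Fewest Pressure Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An operator who acts on a wrong picture of a natural gas network can damage it, so the stored topology should be checked against measurements. We determine how few pressure sensors this takes when the injections are known, and how many noisy observations are then needed. We consider connected steady-state networks without compressors, with $N+1$ known nodes, conductances in $[1,\kappa]$, and a pipe law of exponent in $(1,2]$, such as the Weymouth law. A placement distinguishes the believed network from all others if and only if no single node cuts part of it off from the sensors and the reference node. Thus one sensor suffices for every 2-connected network, with no genericity assumption. If injections of either sign can be set at all nodes, any such placement of $m$ sensors verifies the topology and all conductances using at most $(2N-1)(m+4)$ explicit load patterns. The number of observations is polynomial in $N$, $\kappa$, the noise level and the inverse accuracy. If, in addition, degrees are bounded and conductances come from known, separated lists, an unknown network can be identified in polynomial time. Both the nonlinearity and the two-way injections are needed. On a ladder with polynomially bounded loads, the linear law requires $\Omega(N/\log N)$ sensors for a polynomial guarantee, and withdrawals alone can require exponentially many observations.
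\end{abstract}

\begin{IEEEkeywords}
Natural gas networks, topology verification, sensor placement, sample complexity.
\end{IEEEkeywords}

\section{Introduction}

A gas network is controlled from a stored description of its pipes. A failure or an attack can make this description false without the operator noticing. Topology verification asks whether the believed network is the one actually present. Topology identification asks for the actual network when there is no prior belief. For both tasks one wants to know where sensors must be placed and how many noisy observations are required.

Wang and Blum \cite{wb} introduced verification for gas networks, following work on electrical networks such as \cite{weimer}. They relax a generalized likelihood ratio test and give a rank condition on placements that requires at least $N$ sensors of various types. Their simulations measure the pressure and the injection at every node. Their performance analysis is asymptotic for a fixed network, and the required number of observations is computed from the hardest alternative topology. This leaves open how that number grows with the network when pressure sensors are scarce.

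Several papers consider few sensors and many known loading conditions. The authors of \cite{kalt} calibrate water networks of known topology by Newton's method, choosing the number of loads by counting equations. In \cite{agner}, two pressure sensors identify the parameters of a tree-shaped heating network, and meshed networks are left open. The closest placement theorem is that of Vizuete and Hendrickx \cite{vh}. For known directed acyclic graphs with additive nonlinear dynamics, exact data and all nodes excited, they show that it suffices to measure the sinks. Nonlinearity also helps uniqueness in a continuum inverse problem \cite{carstea} and obstructs the reduction of networks to their terminals \cite{klimm}. In contrast, for circular planar networks with general nonlinear laws, the recoverable graphs are the same as in the linear case \cite{johnson}. None of these results gives a polynomial bound on the number of noisy observations.

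We prove such a bound for compressor-free networks, using the smallest possible placement. Theorem~\ref{thm:place} characterizes the placements that permit verification from known loads, even when these are only withdrawals. Our main result, Theorem~\ref{thm:main}, shows that all these placements tolerate inverse-polynomial measurement errors, provided that the operator can set injections of either sign. This control is a stronger resource than the passive observation used in \cite{wb}. The guarantee is global: the true network may differ from the believed one in any number of pipes. Theorem~\ref{thm:id} gives polynomial-time identification for bounded degrees and listed conductances. Theorem~\ref{thm:lower} shows that the same control does not achieve this for electrical networks. The difference between the two physical laws, which motivated \cite{wb}, is thus worth an exponential factor.

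The mechanism is that a gas pipe with no flow has zero differential resistance. We choose loads that should stop the flow on both sides of a cut. The idle pipes then act as sensing lines that carry the pressures at the cut to distant sensors without attenuation. The main difficulty is to prove, from the readings alone, that the pipes of the unknown true network are idle too. The classical tools we use are monotonicity \cite{bd}, the adjoint network \cite{dr}, and a variant of $st$-numbering \cite{lec}.

\subsection{Notation and organization}

We write $\one_X$ for the indicator of a node set $X$, $\one_v$ for that of a node $v$, and $X\pm v$ for adding or removing $v$. Put $M=(N+1)\kappa$. The relation $f\lesssim g$ means $f\le M^Cg$, where $C$ depends only on the exponent $\gamma$ of the pipe law. A quantity of magnitude $\lesssim g$ is written $\Os(g)$, and a vector is \emph{bounded} if it is $\Os(1)$. When these symbols occur in a hypothesis, the exponents in the conclusion may depend on those in the hypothesis.

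Section II gives the model. Section III states the testing problem and the placement theorem. Section IV presents the algorithms, Section V proves the lower bounds, and Section VI concludes.

\section{Natural Gas Network Model}

The nodes are $V=\{0,\dots,N\}$, where $N\ge2$ and $0$ is the reference node. Fix $\kappa>1$ and $\gamma\in(1,2]$. A \emph{network} assigns a conductance $k_{vx}\in\{0\}\cup[1,\kappa]$ to each unordered pair of nodes. The pairs with $k_{vx}>0$ are the pipes, and they must form a connected graph $G$. Let $k(X,Y)$ be the total conductance between disjoint sets $X$ and $Y$.

A \emph{state} is a vector of potentials $\pi\in\mathbb R^V$. Its flows and injections are
\begin{equation}\label{eq:law}
\phi_{vx}=k_{vx}\psi(\pi_v-\pi_x),\qquad q_v=\sum_x\phi_{vx},
\end{equation}
where $\psi(t)=\operatorname{sgn}(t)|t|^{1/\gamma}$. We call $q=Q_k(\pi)$ the \emph{load}, and $|\pi_v-\pi_x|$ the \emph{drop} on the pipe $vx$. The Weymouth equation is the case $\gamma=2$, with $\pi_v$ the squared pressure. The Hazen--Williams law for water has $\gamma=1.852$.

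Every zero-sum load determines a state up to an additive constant. A state is also determined by its potentials on a nonempty set and its loads elsewhere. Both facts follow by minimizing a strictly convex energy \cite{bd}.

A flow that runs from higher to lower potential has no directed cycle. It is therefore a sum of at most $M^2$ path flows, each following its direction from a node of positive injection to one of negative injection. We call this its \emph{path decomposition}. In particular, no pipe carries more than the $\ell^1$ norm of the injections. The same holds for electrical currents.

\begin{lemma}\label{lem:basic}
Let $\pi,\pi'$ be states of one network, with flows $\phi,\phi'$ and loads $q,q'$.
\begin{enumerate}
\item[(a)] $\|\phi-\phi'\|_\infty\le\|q-q'\|_1$. If the loads are bounded and $\pi_0=\pi'_0$, then $\|\pi-\pi'\|_\infty\lesssim\|q-q'\|_1$.
\item[(b)] Let $X\subsetneq V$. If $q\le q'$ on $X$ and $\pi\le\pi'$ at all neighbors of $X$ outside $X$, then $\pi\le\pi'$ on $X$.
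\item[(c)] If $|\pi_v-\pi'_v|\le\zeta$ wherever $q_v\ne q'_v$, then $\|q-q'\|_\infty\lesssim\zeta^{1/\gamma}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The flow $\phi-\phi'$ runs from higher to lower values of $\pi-\pi'$. This gives the first claim of (a), and \eqref{eq:law} gives the second. If (b) failed, the set of maximizers of $\pi-\pi'$ on $X$ would have a strictly larger net outflow under $\pi$ than under $\pi'$, contradicting $q\le q'$. For (c), summation by parts gives
\[
\langle q-q',\pi-\pi'\rangle\ge2^{1-\gamma}\kappa^{-\gamma}\sum_e|\phi_e-\phi'_e|^{\gamma+1}.
\]
The right side is $\gtrsim\|q-q'\|_\infty^{\gamma+1}$, and the left side is $\lesssim\zeta\|q-q'\|_\infty$.
\end{proof}

\section{Topology Verification}

Pressure sensors are placed at $m$ nodes other than $0$. These nodes and node $0$ form the set $S$ of \emph{terminals}. The \emph{readings} at load $q$ are
\[
y_k(q)=(\pi_s-\pi_0)_{s\in S}.
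\]

\begin{assumption}
The nodes, the reference potential and the applied loads are known. The true network $k$ and the believed network $k^0$ both follow the model of Section II, with the same known $\gamma$ and $\kappa$.
\end{assumption}

\begin{assumption}
Each observation returns the sensor readings plus independent $\mathcal N(0,\sigma^2)$ errors.
\end{assumption}

Our algorithms use bounded loads, so a reference pressure $M^{O(1)}$ keeps all pressures positive. Placing the noise on the pressures instead of their squares then changes our upper bounds only by a factor $M^{O(1)}$. By Lemma~\ref{lem:basic}(a), small errors in the loads act like errors in the readings.

For an accuracy $\delta\in(0,1]$, we test
\begin{equation}\label{eq:test}
H_0:k=k^0\quad\text{against}\quad H_1:\|k-k^0\|_\infty\ge\delta .
\end{equation}
Every change of topology belongs to $H_1$. The graph of $k^0$ is denoted by $G^0$.

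\begin{definition}[Covering Placement]
The placement $S$ \emph{covers} $G$ if, for every node $v$, every component of $G-v$ contains a terminal.
\end{definition}

A 2-connected graph is covered by one sensor at any node other than $0$. Otherwise, consider the end blocks, that is, the blocks containing exactly one cut node. Covering means that each end block contains a terminal other than its cut node. A cheapest covering placement is therefore found block by block.

Call $q$ a \emph{consumption load} if $q_v\le0$ for all $v\ne0$.

\begin{theorem}[Proper Sensor Placement]\label{thm:place}
If $S$ covers $G^0$, then no network $k\ne k^0$ has the same readings as $k^0$ at all consumption loads. If $S$ does not cover $G^0$, then some network $k\ne k^0$ has the same readings as $k^0$ at all loads.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:place}.
\end{proof}

Our tests move a cut through the network one node at a time. Call $A\subseteq V$ \emph{good} if it contains $0$, induces a connected graph, and every component of $G-A$ contains a terminal.

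\begin{lemma}\label{lem:order}
If $S$ covers $G$, then $\{0\}$ is good, and every good $A\ne V$ has a good extension $A+z$.
\end{lemma}
\begin{proof}
The first claim is immediate. For a neighbor $z\notin A$ of $A$, let $F(z)$ be the union of the terminal-free components of $G-(A+z)$. Choose $z$ with $|F(z)|$ minimal, and suppose that $W$ is such a component. Since $W$ is not a component of $G-z$, it contains a neighbor $z'$ of $A$. Every node outside $A\cup W$ has a simple path to a terminal in $G-A$. This path avoids $W$, because entering and leaving $W$ would use $z$ twice. Hence $F(z')\subseteq W-z'$, contradicting minimality.
\end{proof}

Applying the lemma to $G^0$ gives an order $x_0=0,x_1,\dots,x_N$ whose initial segments are good. Put
\[
A_j=\{x_i:i<j\},\qquad B_j=\{x_i:i>j\}.
\]
Every nonterminal has both an earlier and a later neighbor in $G^0$. In particular, $x_N$ is a terminal.

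\section{Zero-Flow Tests}

Let $\eps\le M^{-C}$ be a step size, with $C$ sufficiently large, and put $\eta=\eps^{\gamma-1}$. The \emph{tangent network} at a bounded load $q$ is the resistor network on $G$ with resistances
\[
r_e=\gamma k_e^{-\gamma}|\phi_e|^{\gamma-1}+\eta .
\]
We always have $r_e\lesssim1$, and $r_e\gtrsim1$ if the drop on $e$ is $\gtrsim1$. A pipe is \emph{quiet} if $r_e\lesssim\eta$. Equivalently, its flow is $\Os(\eps)$, or its drop is $\Os(\eps^\gamma)$. A path is quiet if all its pipes are, and paths of length zero are allowed.

A \emph{terminal voltage} is a voltage vector $u$ produced in the tangent network by a bounded zero-sum current vector $w$ supported on $S$. The next lemma shows that terminal voltages can be measured at every node and that they reveal quiet paths.

\begin{lemma}\label{lem:tan}
The following hold at any bounded load $q$.
\begin{enumerate}
\item[(a)] If $w$ produces the terminal voltage $u$, and $h$ is bounded and zero-sum, then
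\[
\langle w,y_k(q+\eps h)-y_k(q)\rangle=\eps\langle h,u\rangle+\Os(\eps^\gamma).
\]
\item[(b)] Let a voltage $u^0$ be produced by bounded currents $w^0$. Suppose that each node $v$ either has $w^0_v=\Os(\eta)$ or has a quiet path to a terminal. Then some terminal voltage equals $u^0+\Os(\eta)$.
\item[(c)] Let a terminal voltage $u$ equal a constant $\theta$ up to $\Os(\eta)$ on a set $X$. Suppose that $\theta-u\gtrsim1$ everywhere outside $X$, or that $u-\theta\gtrsim1$ everywhere outside $X$. Then each node of $X$ with a neighbor outside $X$ has a quiet path within $X$ to a terminal.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The difference of the two states obeys Ohm's law for the secant slopes $r'_e>0$ of the pipe law. Take $r'_e=r_e$ if the flow on $e$ is unchanged. Lemma~\ref{lem:basic}(a) and the mean value theorem give $r'_e=r_e+\Os(\eta)$. By reciprocity, the left side equals $\eps\langle h,u'\rangle$, where $w$ produces $u'$ under the resistances $r'$. For any positive resistances, the derivative of $\langle h,u\rangle$ with respect to $r_e$ is the product of the currents that $w$ and $h$ produce on $e$. Both are bounded, so $\langle h,u'-u\rangle=\Os(\eta)$.

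(b) Route each $w^0_v$ to a terminal, along a quiet path if there is one. This gives bounded currents $w$ on $S$ and a flow $f$ with injections $w^0-w$ and $r_ef_e=\Os(\eta)$ on every pipe. Let $w$ produce $u$, with $u_0=u^0_0$. If $i$ is the unit current flow from $v$ to $0$, reciprocity gives $u^0_v-u_v=\sum_er_ef_ei_e=\Os(\eta)$.

(c) By changing signs, assume that $u$ is lower outside $X$. A pipe leaving $X$ at $v$ carries a current $\gtrsim1$. Some path of the decomposition therefore carries a current $\gtrsim1$ through it. This path starts at a terminal and $u$ decreases along it, so its part up to $v$ lies in $X$. Each pipe of that part has voltage drop $\Os(\eta)$ and current $\gtrsim1$, and hence is quiet.
\end{proof}

\subsection{A Polynomial-Sample Verification Algorithm}

{\bf Step 1:} Order the nodes of $G^0$ as in Section III. For $1\le j\le N-1$ and $\lambda\in\{0,\frac12,1\}$, define the target state
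\[
\pi^{j,\lambda}=\one_{A_j}+\lambda\one_{x_j}.
\]
There are $2N-1$ distinct targets, because $\pi^{j,1}=\pi^{j+1,0}$.

{\bf Step 2:} For each target, apply the load $q=Q_{k^0}(\pi^{j,\lambda})$ and the perturbed loads
\begin{equation}\label{eq:probe}
q+\eps(\one_X-|X|\one_0),
\end{equation}
where $X$ is a single sensor node or a level set of the target. This gives at most $(2N-1)(m+4)$ \emph{test loads}.

{\bf Step 3:} Average $T_a$ observations at each test load. Decide $H_0$ if every average is within $\eps^\gamma/2$ of the reading predicted by $k^0$, and decide $H_1$ otherwise.

Each prediction requires one convex program. No alternative topology is ever examined.

\begin{theorem}[Global Polynomial Stability]\label{thm:main}
There is a constant $C=C(\gamma)$ with the following property. Let $S$ cover $G^0$, let $0<\eps<1$, and let $k$ be any network. If
\[
\|y_k(q)-y_{k^0}(q)\|_\infty\le\eps^\gamma
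\]
at every test load, then $\|k-k^0\|_\infty\le M^C\eps$.
\end{theorem}

\begin{proof}
We may assume that $\eps$ is below any fixed power of $1/M$, since otherwise the conclusion is trivial. For a target $\pi^0$, let $\pi$ be the true state at the load $Q_{k^0}(\pi^0)$, normalized by $\pi_0=1$. Call a node $v$ \emph{pinned} if $\pi_v=\pi^0_v+\Os(\eps^\gamma)$. All terminals are pinned by hypothesis.

\emph{1) The ends of the true cut pipes are pinned.}
In the believed tangent network, set $u^0=1$ on the top level of $\pi^0$ and $u^0=0$ on the bottom level. Suppose that there is a middle node $z=x_j$. If $z$ is a terminal, set $u^0_z=\frac12$. Otherwise choose $u^0_z$ so that no current is injected at $z$. In the latter case $z$ has believed neighbors on both sides, joined to it by pipes with drop $\frac12$. In both cases, therefore, $u^0_z\gtrsim1$ and $1-u^0_z\gtrsim1$.

The currents producing $u^0$ are bounded. Every node in the top or bottom level has a believed zero-flow path to a terminal. By Lemma~\ref{lem:tan}(b), some bounded $w$ on $S$ produces $u^0+\Os(\eta)$.

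Let $u$ be produced by the same $w$ in the true tangent network, with $u_0=1$. Applying Lemma~\ref{lem:tan}(a) to both networks gives
\begin{equation}\label{eq:sums}
\sum_{v\in X}(u_v-u^0_v)=\Os(\eta)
\end{equation}
for every $X$ in \eqref{eq:probe}. In particular, $u=u^0+\Os(\eta)$ on $S$. The maximum principle then places $u$ in $[0,1]$, up to $\Os(\eta)$. On the top or bottom level, the terms of \eqref{eq:sums} thus have a common sign up to $\Os(\eta)$ and cannot cancel. The middle level has at most one node. Hence $u=u^0+\Os(\eta)$ everywhere. We obtain two facts.
\begin{enumerate}
\item[(P)] A node of the top or bottom level with a true neighbor outside its level is pinned.
\item[(N)] Every nonterminal $x_j$ has true neighbors in both $A_j$ and $B_j$.
\end{enumerate}
Fact (P) follows from Lemma~\ref{lem:tan}(c). Fact (N) holds because, for $\lambda=\frac12$, the voltage at $x_j$ is a weighted average of the voltages at its true neighbors.

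\emph{2) No node has excess conductance.}
Fix $z=x_j$ with $1\le j\le N-1$. Put
\[
a=k(z,A_j),\quad b=k(z,B_j),\quad d=k(A_j,B_j).
\]
Define $a^0,b^0,d^0$ in the same way from $k^0$, and let $\Delta=d^0-d$. The total load on a set equals the true flow leaving it. Using (P) for $\lambda=0$ and $\lambda=1$, we find
\begin{equation}\label{eq:ab}
a-a^0=\Delta+\Os(\eps),\qquad b-b^0=\Delta+\Os(\eps).
\end{equation}
For $\lambda=\frac12$, put $\vartheta=\psi(\frac12)\le2^{-1/2}$. Since $\psi$ is H\"older continuous with exponent $1/\gamma$, the balances for $A_j$ and $B_j$ give
\begin{align*}
a\,\psi(1-\pi_z)&=a^0\vartheta+\Delta+\Os(\eps),\\
b\,\psi(\pi_z)&=b^0\vartheta+\Delta+\Os(\eps).
\end{align*}
One of $1-\pi_z$ and $\pi_z$ is at most $\frac12$. The corresponding equation and \eqref{eq:ab} give $(1-\vartheta)\Delta\lesssim\eps$. Hence
\begin{equation}\label{eq:excess}
a-a^0\lesssim\eps,\qquad b-b^0\lesssim\eps .
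\end{equation}

\emph{3) The ends of the believed cut pipes are pinned.}
Consider a target $\one_{A_i}$ with $1\le i\le N$. By (P), it suffices to show that a nonterminal $v$ with a believed neighbor across this cut also has a true neighbor across it. We treat $v\notin A_i$. The other case follows by reversing the order, replacing $\pi$ by $1-\pi$, and using $b$ in place of $a$.

Suppose that $v$ has no true neighbor in $A_i$. Let $z=x_j$ be its earliest true neighbor. Then $j\ge i$, and $z$ precedes $v$ by (N). We now use the target $\one_{A_j}$ and put $U=V\setminus A_j$. The node $z$ is pinned, either as a terminal or by (N) and (P). The loads on $U$ are nonpositive, and the nodes of $U$ with a true neighbor in $A_j$ are pinned. Comparison with a constant state in Lemma~\ref{lem:basic}(b) gives
\begin{equation}\label{eq:ceiling}
\pi_x\lesssim\eps^\gamma\qquad(x\in U).
\end{equation}

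The net true flow from $z$ into the rest of $U$ is $a-a^0+\Os(\eps)$, which is $\lesssim\eps$ by \eqref{eq:excess}. By \eqref{eq:ceiling}, each pipe within $U$ brings at most $\Os(\eps)$ into $z$. Thus $\phi_{zv}\lesssim\eps$, and so $-\pi_v\lesssim\eps^\gamma$. All true neighbors of $v$ lie in $U$, so \eqref{eq:ceiling} shows that the net flow into $v$ is $\lesssim\eps$. But the load withdraws $k^0(v,A_j)\ge1$ at $v$, a contradiction.

\emph{4) Conclusion.}
For the target $\one_{A_i}$, compare $\pi$ and $\one_{A_i}$ as states of the true network. Their loads are $Q_{k^0}(\one_{A_i})$ and $Q_k(\one_{A_i})$. By parts 1 and 3, both are supported on pinned nodes. Lemma~\ref{lem:basic}(c) gives
\[
k(v,A_i)=k^0(v,A_i)+\Os(\eps)\qquad(v\notin A_i).
\]
For $j<l$ we have $k_{x_jx_l}=k(x_l,A_{j+1})-k(x_l,A_j)$, and the theorem follows.
\end{proof}

The proof uses no induction along the order of the nodes, so errors do not accumulate with distance from the sensors. With one sensor, fewer than $10N$ averaged readings verify up to $N(N+1)/2$ real conductances. This is possible because each one-signed sum in \eqref{eq:sums} checks many equalities at once.

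\begin{corollary}[Number of Observations]
Let $S$ cover $G^0$ and let $0<\beta<1$. With $\eps=\delta/(2M^C)$ and
\[
T_a=\left\lceil M^{C'}\sigma^2\delta^{-2\gamma}\log(2/\beta)\right\rceil,
\]
where $C'=C'(\gamma)$, the algorithm decides \eqref{eq:test} with error probability at most $\beta$ under $H_0$ and under every network in $H_1$.
\end{corollary}
\begin{proof}
By a Gaussian tail bound and a union bound, all averages have error at most $\eps^\gamma/2$ with probability at least $1-\beta$. On this event the test accepts $k^0$. If it accepts $k$, Theorem~\ref{thm:main} gives $\|k-k^0\|_\infty\le\delta/2$.
\end{proof}

\subsection{A Polynomial-Time Identification Algorithm}

We now drop the believed network. Suppose that $G$ has maximum degree at most $D$. Suppose also that each $k_{vx}$ belongs to a known list in $\{0\}\cup[1,\kappa]$ whose entries are at least $1/\kappa$ apart. This includes integer conductances. It also includes the setting of \cite{wb}, in which each candidate pipe has a known constant and is either present or absent. All pairs of nodes may be candidates.

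Take $\eps=M^{-CD}$ with $C=C(\gamma)$ large, and let $\hat y$ denote averaged readings. Let $0\in A\ne V$. A load $q$ \emph{passes at level $c$} for $A$ if
\[
|\hat y(q)_s-(\one_A(s)-1)|\le M^c\eps^\gamma\qquad(s\in S)
\]
and some zero-sum $w$ on $S$ with $\|w\|_\infty\le M^c$ satisfies
\[
|\langle w,\hat y(q+\eps h_v)-\hat y(q)\rangle-\eps(\one_A(v)-1)|\le M^c\eps^\gamma
\]
for all $v$, where $h_v=\one_v-\one_0$. This is a linear feasibility problem. The algorithm uses two levels $c_1,c_2$ that depend only on $\gamma$. It maintains a set $A'$, initially empty, together with all pipes that meet $A'$.

{\bf Step 1:} Enumerate the following candidates $(z,g)$. The node $z$ is $0$ in the first round, and afterwards a neighbor of $A'$ outside $A'$. Put $A=A'+z$ and $U=V\setminus A$. The vector $g=(g_x)_{x\in U}$ guesses the conductances $k_{zx}$ from their lists and has at most $D$ nonzero entries. Let $q^g$ be the load that would produce $\one_A$ if the guess were right.

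{\bf Step 2:} Discard a candidate if $q^g$ fails at level $c_1$. Also discard it if one of the loads
\begin{equation}\label{eq:challenge}
q^g+\one_v-\mu
\end{equation}
passes at level $c_2$. Here $v$ ranges over the nodes with $g_v>0$. The vector $\mu$ ranges over the probability vectors on $U-v$ with at most $D$ nonzero entries, all multiples of $1/\lceil\eps^{-\gamma}\rceil$.

{\bf Step 3:} Record any surviving candidate and replace $A'$ by $A$. Repeat until $|A'|=N$.

The second check in Step 2 is needed because a wrong guess can pass by driving flow through a region that no sensing line uses. The load in such a region can be changed unnoticed, and \eqref{eq:challenge} detects this freedom.

\begin{theorem}[Topology Identification]\label{thm:id}
Suppose that $S$ covers $G$ and that the degree and list assumptions above hold. With $T_a=\lceil M^{O(D)}\sigma^2\log(2/\beta)\rceil$ observations per load, the algorithm returns $k$ exactly with probability at least $1-\beta$. It uses $M^{O(D^2)}$ loads and linear programs of polynomial size. The implied constants depend only on $\gamma$.
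\end{theorem}
\begin{proof}
See Appendix~\ref{app:id}.
\end{proof}

\section{Performance Limits}

Consider the ladder with unit conductances and $\ell\ge4$ rungs, so that $N+1=2\ell$. It is 2-connected and has maximum degree three. Both algorithms above therefore apply to it with one sensor. Removing an interior rung preserves these properties.

\begin{theorem}[Exponential Lower Bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Replace the pipe law by the linear law $\gamma=1$. Place any $m$ sensors, and suppose that $d=\lfloor(\ell-1)/(2m+4)\rfloor\ge1$. Some interior rung can be removed so that, at every load $q$, each reading changes by at most $2^{1-d}\|q\|_1$.
\item[(b)] Let $1<\gamma\le2$, and let the terminals be the ends of the first rung. At every consumption load $q$, removing rung $\ell-1$ changes the reading by at most $2(8/9)^{(\ell-3)/2}\|q\|_1^\gamma$.
\end{enumerate}
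\end{theorem}
\begin{proof}
(a) Mark the two end rungs and all rungs containing a terminal. Some rung $e$ is at distance at least $d$ from every marked rung. Let $u$ be the voltage of a unit current from a sensor $s$ to $0$. Its rung currents satisfy $|I_i|\le1$, and $4I_i=I_{i-1}+I_{i+1}$ at unmarked rungs. Hence $|I_e|\le2^{-d}$. Removing $e$ reroutes this current across an effective resistance of at most $3$, so the change in $u$ has oscillation at most $3\cdot2^{-d}$. The reading at $s$ is $\langle q,u\rangle$, and $q$ has zero sum. This proves the bound.

(b) By homogeneity, let $\|q\|_1=1$. For a pipe common to both networks, with flows $\phi$ and $\phi'$, the secant resistance lies between $\frac12$ and $2$ times $(|\phi|+|\phi'|)^{\gamma-1}$. If $\phi=\phi'$, define it to be the latter quantity. Let $r_i$ be this resistance for rung $i$, and let $\rho_i$ be its sum over the two rail pipes between rungs $i$ and $i+1$. For $2\le i\le\ell-2$, no gas is injected at the ends of rung $i$, so its flow is supplied by the adjacent rail pipes. Subadditivity of $t^{\gamma-1}$ gives
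\begin{equation}\label{eq:rails}
r_i\le4(\rho_{i-1}+\rho_i).
\end{equation}

Let $\Delta_i$ be the change in the potential difference between the ends of rung $i$. The change in flow is a circulation. Let $J_i$ be its value around the cell between rungs $i$ and $i+1$, with $J_0=0$. With consistent orientations, for $1\le i\le\ell-2$,
\[
\Delta_i=r_i(J_i-J_{i-1}),\qquad\Delta_{i+1}=\Delta_i+\rho_iJ_i .
\]
We may assume $\Delta_1>0$. Both sequences are then positive and nondecreasing for $i\ge1$. If $\rho_i\ge r_i/8$, then $\Delta_{i+1}\ge\frac98\Delta_i$. If $\rho_{i-1}\ge r_i/8$, then $\Delta_i\ge\rho_{i-1}J_{i-1}$ gives $J_i\ge\frac98J_{i-1}$. By \eqref{eq:rails}, one of these cases holds, so
\[
\Delta_{i+1}J_i\ge\tfrac98\Delta_iJ_{i-1}\qquad(2\le i\le\ell-2).
\]
All flows are at most $\frac12$. Hence $r_1\le2$, $J_{\ell-2}\le1$ and $\Delta_{\ell-1}\le2$. It follows that $\Delta_1^2\le r_1\Delta_2J_1\le4(8/9)^{\ell-3}$.
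\end{proof}

Suppose that the readings of two networks always differ by at most $\Delta$. After $n$ observations, even at adaptively chosen loads, the Kullback--Leibler divergence is at most $nm\Delta^2/(2\sigma^2)$. By Pinsker's inequality, error probabilities at most $\frac14$ require $n\ge\sigma^2/(m\Delta^2)$. Now fix $\sigma>0$ and allow polynomially bounded loads. In case (a), polynomially many observations can suffice only if $m=\Omega(N/\log N)$. In case (b), $e^{\Omega(N)}$ observations are needed, although the placement is covering.

\section{Conclusions and Discussion}

For compressor-free networks, covering is exactly the condition under which known loads and pressure readings verify a network. With controlled injections of both signs, the same condition gives verification from polynomially many noisy observations. For bounded degrees and listed conductances it also gives efficient identification. The polynomial guarantees fail for the linear law and for withdrawals alone.

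The verification test can also tolerate manipulated sensors, a case left open in \cite{wb}. Suppose that at most $f$ pressure sensors report arbitrary values, while the loads and the reference pressure are trusted. Run the test on $f+1$ covering placements that share only node $0$. One of them is honest, so a network in $H_1$ is still rejected with probability at least $1-\beta$.

These results concern growth rates. We have not optimized the exponents or run simulations, and the tests rely on the power law remaining accurate at inverse-polynomially small flows. Networks with compressors remain open. So does polynomial-time identification with unbounded degrees or without conductance lists.

\appendices

\section{The Proof of Theorem~\ref{thm:place}}\label{app:place}

Suppose that $W$ is a terminal-free component of $G^0-v$. The rest of the network sees $W$ only through its total load, delivered at $v$. Changing the conductance of a pipe that meets $W$ therefore changes no reading.

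Conversely, let $S$ cover $G^0$, and let $k$ and $k^0$ have equal readings at all consumption loads. Fix $z=x_j$ with $0\le j<N$, and put $A=A_j+z$ and $U=B_j$. Assume inductively that the networks agree on all pairs meeting $A_j$. We show that they agree on all pairs meeting $z$. States are normalized to equal $1$ at node $0$. In this appendix, implied constants may depend on both networks, but not on $\eps$.

Let $\pi^0$ be the believed state that equals $1$ at node $0$, vanishes on $U$, and has zero load on $A\setminus\{0\}$. It is nonnegative by Lemma~\ref{lem:basic}(b). It is positive on the connected set $A$, because a node with zero load and zero potential forces its neighbors to have zero potential. Its load $q$ is a consumption load. Call a state of either network \emph{grounded} if each node of $U$ with a neighbor in $A$ has a path within $U$ to a terminal, along which the potential is zero.

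\emph{Transfer property.} Consider a consumption load that vanishes on $A\setminus\{0\}$. If the state of one network is grounded and equals $\pi^0$ on $A\cup S$, then the state of the other network is grounded.

To prove this, use $u^0=\pi^0$ in the tangent network of the first state. A pipe meeting $A$ carries the current $\phi_e/\gamma+O(\eta)$, and a pipe within $U$ carries none. The injected currents are thus $O(\eta)$, except at node $0$ and at nodes with zero-flow paths to terminals. By Lemma~\ref{lem:tan}(b), some terminal voltage equals $\pi^0+O(\eta)$. The perturbations $h=\one_0-\one_v$ preserve consumption loads, so Lemma~\ref{lem:tan}(a) gives the same conclusion in the other network. Apply Lemma~\ref{lem:tan}(c) there with $X=U$, and let $\eps\to0$. Since there are finitely many paths, we obtain paths with zero flow. They end at terminals in $U$, whose potentials are zero because the readings agree. This proves the property.

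The believed state $\pi^0$ is grounded, so the true state $\pi$ at load $q$ is grounded. Consider the function equal to $\pi-\pi^0$ on $A$ and to zero on $U$. Subtracting the balance equations shows that it is harmonic on $A-z$ for positive secant conductances. It is therefore a multiple of a function that is positive on the connected set $A$. It vanishes at node $0$, so $\pi=\pi^0$ on $A$.

Put $t=\psi(\pi^0_z)>0$, and let $R$ be the set of true neighbors of $z$ in $U$. Then
\begin{equation}\label{eq:nu}
q_x-Q_k(\pi^0)_x=t(k_{zx}-k^0_{zx})\qquad(x\in U).
\end{equation}
If all believed neighbors of $z$ in $U$ lie in $R$, then $\pi=\pi^0$ wherever these two loads differ. Lemma~\ref{lem:basic}(c) shows that \eqref{eq:nu} vanishes, which completes the induction step.

Otherwise, choose $v\in U\setminus R$ with $k^0_{zv}\ge1$. Construct a true state $\pi'$ from $\pi$ by holding the potentials on $A\cup R$, raising the load at $v$ by $t$, and keeping the other loads on $U\setminus R$. By \eqref{eq:nu} and Lemma~\ref{lem:basic}(b),
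\[
\pi\le\pi'\le\pi^0=0\quad\text{on }U.
\]
Thus $\pi'$ is grounded and equals $\pi^0$ on $A\cup S$. The loads on $A$ are unchanged, and those on $R$ have not increased. The new load is therefore $q'=q+t(\one_v-\mu)$ for a probability vector $\mu$ on $R$. It is a consumption load, since $q_v\le-t$.

By the transfer property, the believed state $\pi''$ at $q'$ is grounded. In particular $\pi''_v=0$. Lemma~\ref{lem:basic}(b) gives $\pi''=\pi^0$ on $A$ and $\pi''\le0$ on $U$. The believed flows within $U$ consequently have injections $t(\one_v-\mu)\ne0$. Hence $W=\{x\in U:\pi''_x<0\}$ is nonempty. It contains no terminal and has no believed neighbor in $A$. Each outside neighbor of $W$ maximizes $\pi''$ on $U$ and has positive net outflow within $U$, so it must be $v$. Thus $G^0-v$ has a terminal-free component, a contradiction. \hfill$\square$

\section{The Proof of Theorem~\ref{thm:id}}\label{app:id}

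There are $N$ rounds, $M^{O(D)}$ candidates per round, and $M^{O(D^2)}$ loads per candidate. With the stated $T_a$, all averaged readings have error at most $\eps^\gamma$ with probability at least $1-\beta$. We work on this event and assume inductively that the pipes meeting $A'$ are known correctly.

Fix a candidate, and normalize true states by $\pi_0=1$. A node $x$ is now \emph{pinned} if $\pi_x=\one_A(x)+\Os(\eps^\gamma)$. Call a load \emph{flat} if all terminals are pinned and each end of a pipe between $A$ and $U$ has a path of pinned nodes, on its own side, to a terminal.

By Lemma~\ref{lem:tan}(a,c), a load that passes at a fixed level is flat. By Lemma~\ref{lem:tan}(a,b) with $u^0=\one_A$, a flat load passes at a sufficiently large level. Fix $c_1$ so that $Q_k(\one_A)$ passes whenever $A$ is good. If any load passes, then each component of $G-A$ contains a terminal, so $A$ is good. By Lemma~\ref{lem:order}, it remains to prove the two claims below. Let $R$ be the set of true neighbors of $z$ in $U$.

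\emph{1) Every wrong guess is discarded.}
Suppose that $q^g$ passes at level $c_1$, and let $\pi$ be its state. If $g$ is supported on $R$, then $q^g$ and $Q_k(\one_A)$ differ only at ends of true cut pipes, which are pinned. Lemma~\ref{lem:basic}(c) gives $g_x=k_{zx}+\Os(\eps)$. The lists are separated, so the guess is right.

A wrong guess therefore has $g_v\ge1$ for some $v\in U\setminus R$. Construct $\pi'$ from $\pi$ by holding the potentials on $A\cup R$, raising the load at $v$ by $1$, and keeping the other loads on $X=U\setminus R$. The new loads on $X$ are still at most those of $\one_A$, and all outside neighbors of $X$ are pinned. By Lemma~\ref{lem:basic}(b),
\[
\pi\le\pi'\le\one_A+\Os(\eps^\gamma)\quad\text{on }X.
\]
Pinned nodes thus stay pinned, and the new load is flat.

The loads on $A$ change by $\Os(\eps^\gamma)$, because $\psi$ is Lipschitz near $1$. Those on $R$ do not increase. Since loads sum to zero, the new load is $q^g+\one_v-\mu+\Os(\eps^\gamma)$ for a probability vector $\mu$ on $R$. We have $|R|\le D$, so rounding $\mu$ gives a load of the form \eqref{eq:challenge} within $\Os(\eps^\gamma)$ of it. This load is flat by Lemma~\ref{lem:basic}(a). Fix $c_2$, in terms of $c_1$ and $\gamma$, so that it passes. The guess is then discarded.

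\emph{2) If $A$ is good, the right guess survives.}
Suppose instead that $Q_k(\one_A)+\one_v-\mu$ passes at level $c_2$, with $v\in R$. The ends of the cut pipes, including $v$, are pinned. Hence the flows within $U$ have injections $\one_v-\mu+\Os(\eps^\gamma)$. By Lemma~\ref{lem:basic}(b), there is $\theta_0$ with $\eps^\gamma\le\theta_0\lesssim\eps^\gamma$ such that $\pi\le\theta_0$ on $U$, and $|\pi|\le\theta_0$ at its terminals and ends of cut pipes.

Choose $x^*$ with $\mu_{x^*}\ge1/N$, and let $W$ be its component in $G-(A+v)$. Since $S$ covers $G$, the set $W$ contains a terminal or an end of a cut pipe. Call this node $x'$, and put $\omega=-\pi$. We will bound $\omega_{x^*}$.

Let $t\ge\theta\ge\theta_0$, and suppose that no neighbor of $v$ in $W$ has $\omega\in(\theta,t]$. The set $Z=\{x\in W:\omega_x\le t\}$ receives at most $\Os(\theta^{1/\gamma})$ from $v$, and its injections within $U$ total at most $\Os(\eps^\gamma)$. Every pipe from $Z$ to $W\setminus Z$ carries flow out of $Z$. Each such pipe therefore has drop at most $K\theta$, for some $K\lesssim1$ independent of $t$ and $\theta$.

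Put $\Lambda=2+NK$. The node $v$ has at most $D$ neighbors. Hence, for some $\theta=\Lambda^i\theta_0$ with $0\le i\le D$, none of them has $\omega\in(\theta,\Lambda\theta]$. Follow a simple path in $W$ from $x'$ to $x^*$, applying the preceding bound at each node $x$ with $t=\max(\theta,\omega_x)$. By induction, $\omega\le\theta+jK\theta<\Lambda\theta$ after $j$ steps. Thus $\omega_{x^*}\le\Lambda^{D+1}\theta_0$.

Since $\pi\le\theta_0$ on $U$, the net flow into $x^*$ from within $U$ is at most $M^{C''D}\eps$, where $C''$ depends only on $\gamma$. This flow must equal $\mu_{x^*}+\Os(\eps^\gamma)\ge1/(2N)$. For $\eps=M^{-CD}$ with $C$ sufficiently large, this is a contradiction.

Each round therefore recovers the pipes at one new node exactly, and no error is carried into the next round. When $|A'|=N$, every pipe is known. \hfill$\square$

\end{document}
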